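\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{P_{\mathcal{X}}}
\newcommand{\Ein}{\mathcal{E}^{\mathrm{in}}}
\newcommand{\Eout}{\mathcal{E}^{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Learning rates of a fixed RKBS]{Learning rates of a fixed reproducing kernel Banach space for a known input distribution}
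\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix an input distribution and a class of continuous functions whose metric entropy in the supremum norm is $O(\delta^{-p})$, $0<p<2$. Assume that the class stays away from zero in $L^2$, which a shift of the labels achieves. We construct one integral RKBS, independent of the sample and of its size, in which norm-regularized least squares with bounded labels learns the class at the rate $n^{-2/(2+p)}$. The class need not be convex. We also determine what happens when only the $L^2$ entropy is bounded. For deterministic regularization parameters, and estimators that are consistent at the sample points uniformly over bounded noise, the best exponent that a fixed RKBS can guarantee is then exactly $2/(4+p)$. Finally, we apply the construction to infinite sums of RKBSs, one-layer networks and compositional classes.
\end{abstract}
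\maketitle

\section{Introduction}

Wide one-layer neural networks are often studied through a Banach space of functions, such as the variation space of \cite{Bach} or the integral reproducing kernel Banach space (RKBS) of \cite{BDRV}. Training on a sample $D$ of size $n$ is then modelled by
\begin{equation}\label{eq:problem}
 f_{D,\lambda}\in\operatorname*{argmin}_{f\in\B}\ \bigl\{\mathcal{R}_{L,D}(f)+\lambda\|f\|_{\B}\bigr\}.
\end{equation}
The space $\B$ is chosen once, and only the scalar $\lambda$ follows the sample size.

Shin and Kang \cite{SK} defined infinite sums of RKBSs and proved that every integral RKBS is such a sum. They were motivated by the expectation that a larger hypothesis space approximates better but generalizes worse, and they proposed multiple kernel learning as a use of their sums. The usual analysis of \eqref{eq:problem} agrees with this expectation. It measures the complexity of the unit ball, and the unit ball of a sum contains the convex hull of the unit balls of all its summands. The hull can be much harder to learn. For example, ReLU networks of bounded width and bounded weights can be learned at the rate $\log n/n$, whereas the minimax exponent on the corresponding unit ball in dimension $d$ is $(d+3)/(2d+3)$ \cite{PN}.

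This leads to two questions.
\begin{itemize}
\item[(1)] Can a sum be renormed, once for all sample sizes, so that \eqref{eq:problem} has the rate of the union of the summands instead of the rate of their convex hull?
\item[(2)] Does every function class have an RKBS in which \eqref{eq:problem} attains the rate given by its metric entropy? If not, what can be guaranteed?
\end{itemize}

We study these questions when the norm may depend on the input distribution. Suppose that a class has entropy $O(\delta^{-p})$ in the supremum norm, with $0<p<2$, and stays away from zero in $L^2$. Theorem \ref{thm:main} gives one integral RKBS in which least squares with bounded labels attains the rate $n^{-2/(2+p)}$, with no logarithmic factor. This is the minimax rate associated with that entropy \cite{YB}. With a range constraint on $f$, the same space satisfies an oracle inequality for every Lipschitz, strongly convex loss. Under the corresponding hypotheses, Proposition \ref{prop:renorm} answers question (1) by an equivalent norm.

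The minimax rate depends only on the entropy in $L^2$, but this entropy does not suffice for a fixed space. Theorem \ref{thm:limit} shows that the best exponent which can be guaranteed from an $L^2$ entropy bound is $2/(4+p)$, for every $p>0$. The lower bound holds for every RKBS, with uniform inputs on $[0,1]$. It assumes that $\lambda$ is a deterministic function of $n$ and that the estimator is consistent at the sample points, uniformly over bounded noise.

The construction has two steps. At one sample size, we lower the costs of the atoms until each atom has a not too small probability of being exposed by the Rademacher process. A concentration inequality converts this rare event into a risk bound. We then smooth these costs in $L^2$ and add them over all scales with geometric weights, in such a way that no scale disturbs the others. We make no claim of computational efficiency.

\subsection{Related Work}
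Linear estimators, including kernel ridge regression, are suboptimal on many classes \cite{DJ} and do not distinguish a class from its convex hull \cite{HS}. Deep networks attain the entropy rate of compositional classes up to logarithms \cite{SH}. They do so by nonconvex fitting, and their representation costs lead to quasi-Banach spaces \cite{OP}. For general classes, optimal rates are obtained by aggregation \cite{YB,RST}. Empirical risk minimization over the convex hull is suboptimal \cite{LM}. The $Q$-aggregation procedure \cite{LR} is optimal for finite classes and does not require the input distribution, but its penalty depends on the labels. None of these optimal procedures is regularization by a fixed norm.

Fast rates for sums of kernels are proved in \cite{KY,SS} under conditions on the correlations between the summands. In fixed design, Zhang, Wainwright and Jordan \cite{ZWJ} show that reweighting the Lasso repairs some unfavourable designs, and that it cannot give fast rates for $2$-sparse vectors in general. The choice of a convex regularizer for a given model is studied for exact recovery in \cite{TGV}.

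Our proofs borrow the following ideas. Lemma \ref{lem:tau} is a variant of the infimum convolution inequalities of Maurey and Samson \cite{Mau,Sam}. Lemma \ref{lem:prune} is a discrete relative of the variational solution of Minkowski-type problems \cite{AHA}. Symmetrization with a negative quadratic term appears in \cite{LR,LRS}. The upper bound in Theorem \ref{thm:limit}(1) is the classical slow-rate argument.

\subsection{Organization}
Section 2 fixes the notation and collects three inequalities. Section 3 introduces balanced weights and derives risk bounds from them. Section 4 contains the construction of the fixed space and the lower bounds. Section 5 treats sums of RKBSs and neural networks.

\section{Preliminaries and notations}

Throughout, $\X\subset\R^d$ is compact and $\PX$ is a fixed probability measure on $\X$. We write $\|\cdot\|_2$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\PX)$. A \emph{class} is a nonempty subset $\CC$ of the unit ball of $C(\X)$. It is \emph{nondegenerate} if $\inf_{h\in\CC}\|h\|_2>0$. The change of labels $y\mapsto(y+2)/3$ makes any class nondegenerate.

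For $0<\delta\le1$, let $H_\infty(\CC,\delta)$ and $H_2(\CC,\delta)$ be the logarithms of the least cardinality of a $\delta$-net in $\CC$, for $\|\cdot\|_\infty$ and $\|\cdot\|_2$ respectively. The letter $C$ denotes constants that may change from line to line. They never depend on the sample size or on a scale index.

\subsection{Integral RKBSs and sums}
An RKBS is a Banach space of functions on $\X$ with continuous point evaluations. For a compact subset $\Omega$ of a Euclidean space and $\sigma\in C(\X\times\Omega)$, the integral RKBS $\mathcal{F}_\sigma(\X,\Omega)$ consists of the functions
\[
 f=\int_\Omega\sigma(\cdot,w)\,d\nu(w),\qquad \nu\in\mathcal{M}(\Omega),
\]
normed by the least total variation of such a $\nu$. On bounded sets, $\nu\mapsto f$ is continuous from the weak* topology to $C(\X)$; see the proof of \cite[Proposition 3.5]{SK}. Hence the unit ball of $\mathcal{F}_\sigma(\X,\Omega)$ is compact in $C(\X)$ and equals the closed absolutely convex hull of $\{\sigma(\cdot,w):w\in\Omega\}$. In particular, the minimization problems below have solutions in these spaces.

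If RKBSs $\B_i$ have uniformly bounded evaluations at each point, their sum $\sum_{i\in I}\B_i$ consists of the functions $f=\sum_if_i$ with $\sum_i\|f_i\|_{\B_i}<\infty$. Its norm is the infimum of this quantity \cite[Proposition 3.7]{SK}.

\subsection{Risks}
Let $(x_i,y_i)_{i\le n}$ be independent with law $P$, whose first marginal is $\PX$. Let $D$ be the empirical measure, with inner product $\ip{\cdot}{\cdot}_D$ and norm $\|\cdot\|_D$. We write $P\phi$ and $D\phi$ for integrals, and
\[
 \mathcal{R}_{L,P}(f)=\int L(x,y,f(x))\,dP(x,y).
\]
A loss is \emph{admissible} if it is bounded and measurable for $u\in[-1,1]$, and there are $\ell_0,\kappa>0$ such that, on this interval, $L(x,y,u)$ is $\ell_0$-Lipschitz in $u$ and $L(x,y,u)-\kappa u^2$ is convex in $u$.

From now on, $f_{D,\lambda}$ denotes a solution of \eqref{eq:problem} for the loss $(y-u)^2$. Whenever expectations are taken, a jointly measurable choice of solutions is understood. Given $\CC$, $\B$ and a sequence $(\lambda_n)$, put
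\[
 \Eout_n=\sup_P\E\|f_{D,\lambda_n}-f_P\|_2^2,\qquad
 \Ein_n=\sup_P\E\|f_{D,\lambda_n}-f_P\|_D^2 .
\]
The suprema are over all $P$ on $\X\times[-1,1]$ with marginal $\PX$ whose regression function $f_P$ belongs to $\CC$. Noiseless labels are included.

Finally, with independent uniform signs $\epsilon_i$ and independent $x_i\sim\PX$, let
\[
 S_N(v)=\sum_{i=1}^N\epsilon_iv(x_i).
\]

\subsection{Three inequalities}
The first is one step of the contraction principle \cite[Theorem 4.12]{LT}.

\begin{lemma}\label{lem:contraction}
Let $(a_j,u_j,\phi_j)$ be finitely many real triples with $|\phi_j|\le|u_j|$ and $|\phi_j-\phi_k|\le|u_j-u_k|$. For a uniform sign $\epsilon$,
\[
 \E\exp\max_j(a_j+\epsilon\phi_j)\le\E\exp\max_j(a_j+\epsilon u_j).
\]
\end{lemma}
\begin{proof}
Put $A_\pm=\max_j(a_j\pm\phi_j)$ and $B_\pm=\max_j(a_j\pm u_j)$. The hypotheses give $\max(A_+,A_-)\le\max(B_+,B_-)$ and $A_++A_-\le B_++B_-$. The claim follows because the exponential is increasing and convex.
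\end{proof}

\begin{lemma}\label{lem:tau}
Let $Z_1,\dots,Z_N$ be independent with law $Q$. Let $(a_j,h_j)$ be finitely many pairs with $a_j\in\R$, $Qh_j=0$ and $|h_j|\le1/5$. Put
\[
 F=\max_j\Bigl\{a_j+\sum_{i}h_j(Z_i)\Bigr\},\qquad
 H=\max_j\Bigl\{a_j+\sum_{i}\bigl(h_j(Z_i)-2h_j(Z_i)^2-2Qh_j^2\bigr)\Bigr\}.
\]
Then $\E e^{H}\,\E e^{-F}\le1$.
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Write $u$ for the first $N-1$ variables and $z$ for the last. Define $G(u,z)$ like $H(u,z)$, but without the two quadratic terms for $i=N$. Let
\[
 \chi(z)=\log\E_ue^{H(u,z)},\qquad \psi(z)=\log\E_ue^{G(u,z)}.
\]
The induction hypothesis gives $\E_ue^{-F(u,z)}\le e^{-\psi(z)}$. It therefore suffices to show that $\E e^{\chi(z)-\psi(z')}\le1$ for independent $z,z'\sim Q$.

Fix $z$. Let $\rho_z$ be the law of the first maximizing index in $H(u,z)$ when $u$ has density $e^{H(u,z)-\chi(z)}$. Put
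\[
 q(z)=\sum_j\rho_z(j)\bigl(h_j(z)^2+Qh_j^2\bigr),\qquad
 d(z,z')=\sum_j\rho_z(j)\bigl(h_j(z)-h_j(z')\bigr).
\]
Then $\E_{z'}d(z,z')^2\le q(z)$. Using the same index in $G(u,z')$ and applying Jensen's inequality, we obtain
\[
 \Gamma(z,z'):=\chi(z)+2q(z)-\psi(z')\le d(z,z')\le 2/5 .
\]
In particular, $\Gamma(z,z')+\Gamma(z',z)=\Gamma(z,z)+\Gamma(z',z')\le0$. If $s+s'\le0$ and $s,s'\le2/5$, then
\[
 e^s+e^{s'}\le2\cosh\max(s,s',0)\le2+1.1\bigl(s_+^2+(s'_+)^2\bigr).
\]
Hence $\E e^\Gamma\le1+1.1\,\E q$.

On the other hand, $G(u,z')\le H(u,z)+2/5+4/25$, so $e^{\chi(z)-\psi(z')}\ge e^{-0.56}>0.55$. Thus
\[
 e^{\Gamma(z,z')}\ge e^{\chi(z)-\psi(z')}(1+2q(z))\ge e^{\chi(z)-\psi(z')}+1.1\,q(z).
\]
Taking expectations completes the induction.
\end{proof}

The last inequality is a special case of \cite[Theorem 1]{SST}. It is used only in Theorem \ref{thm:limit}(1).

\begin{lemma}[\cite{SST}]\label{lem:SST}
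Let $R\ge1$ and $|g|\le1$. Let $\mathcal{G}\subset C(\X)$ be bounded by $R$, and assume that $\E_\epsilon\sup_{f\in\mathcal{G}}|S_n(f)|\le R\sqrt n$ for every choice of $x_1,\dots,x_n$. For $t\ge1$, with probability at least $1-e^{-t}$, every $f\in\mathcal{G}$ satisfies
\[
 \|f-g\|_2^2\le C\Bigl(\|f-g\|_D^2+R^2\,\frac{\log^3(en)+t}{n}\Bigr).
\]
\end{lemma}

\section{Weighted sums of reproducing kernel spaces}

\subsection{Definition of balanced weights}
Let $\CC$ be a compact class and let $c:\CC\to[b,B]$ be continuous, where $b>0$. Choose a continuous surjection $w\mapsto h_w$ from the Cantor set $\Omega\subset\R$ onto $\CC$, and put
\[
 \B(\CC,c)=\mathcal{F}_\sigma(\X,\Omega),\qquad \sigma(x,w)=h_w(x)/c(h_w).
\]
Its unit ball is the closure in $C(\X)$ of the unit ball of $\sum_{h\in\CC}\mathcal{H}_h$, where $\mathcal{H}_h$ is the Hilbert space with kernel $h(x)h(x')/c(h)^2$. Writing $\|\cdot\|$ for its norm, we have, for $h\in\CC$ and $\zeta\in C(\X)^*$,
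\begin{equation}\label{eq:basic}
 \|h\|\le c(h),\qquad \|f\|_\infty\le\|f\|/b,\qquad
 |\zeta(f)|\le\|f\|\sup_{h\in\CC}|\zeta(h)|/c(h).
\end{equation}

\begin{definition}\label{def:balanced}
The weight $c$ is \textbf{$(N,K,\mu)$-balanced} if for every $g\in\CC$ there are $z\in L^2(\PX)$ with $\|z\|_2\le\sqrt{NK}$, and an event of probability at least $e^{-K}$, on which $\zeta=S_N+\ip{z}{\cdot}$ satisfies
\[
 |\zeta(h)|\le\mu c(h)+K\quad\text{for all }h\in\CC,\qquad \zeta(g)\ge\mu c(g)-K .
\]
\end{definition}

Thus, on a possibly rare event, a small perturbation of $S_N$ is almost a subgradient of $\mu\|\cdot\|$ at $g$.

\subsection{Weights for one sample size}
The next lemma requires no condition on the correlations between the functions.

\begin{lemma}\label{lem:prune}
Let $T$ be a finite class, let $\pi:T\to(0,1]$ satisfy $\sum_T\pi\le1$, and put $\iota(g)=\log(4N/\pi(g))$. There is $m:T\to\{0,\dots,N\}$ with the following properties for every $g\in T$.
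\begin{enumerate}
\item The event
\[
 E_g=\bigl\{|S_N(h)|\le m(h)\text{ for all }h\in T,\quad S_N(g)\ge m(g)-1\bigr\}
\]
has probability at least $e^{-\iota(g)}$.
\item There is $z_g\in L^2(\PX)$ such that
\[
 \|z_g\|_2\le2\sqrt{N\iota(g)},\qquad
 |\ip{z_g}{h}|\le m(h)+2\iota(g)\ \ (h\in T),\qquad
 \ip{z_g}{g}\ge m(g)-3\iota(g).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_m$ be the event that $|S_N(h)|\le m(h)$ for all $h\in T$. Choose $m$ to maximize
\[
 \PP(A_m)-\frac1{2N}\sum_{h\in T}\pi(h)m(h).
\]
Comparison with $m\equiv N$ gives $\PP(A_m)\ge1/2$. This proves (1) if $m(g)=0$. Otherwise, lowering $m(g)$ by one cannot increase the objective, so
\[
 \PP\bigl(A_m\cap\{|S_N(g)|>m(g)-1\}\bigr)\ge\pi(g)/(2N).
\]
Reversing all the signs preserves $A_m$, and (1) follows.

The functional $v\mapsto\E[S_N(v)\mid E_g]$ is bounded on $L^1(\PX)$. It therefore equals $\ip{w}{v}$ for a bounded function $w$, and we have $|\ip{w}{h}|\le m(h)$ on $T$ and $\ip{w}{g}\ge m(g)-1$. For $|v|\le1$, Jensen's inequality and $\cosh v\le1+v^2$ give
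\[
 \ip{w}{v}\le\iota(g)+\log\E e^{S_N(v)}\le\iota(g)+N\|v\|_2^2 .
\]
Take for $v$ the truncation of $w/(2N)$ to $[-1,1]$, and put $z_g=w\mathbf{1}_{\{|w|\le2N\}}$. We obtain
\[
 \frac{\|z_g\|_2^2}{4N}+\frac{\|w-z_g\|_{L^1(\PX)}}{2}\le\iota(g).
\]
Since the functions in $T$ are bounded by one and $\iota(g)\ge1$, this proves (2).
\end{proof}

\subsection{From balanced weights to risk bounds}
We first turn a rare event for $S_N$ into a uniform bound that holds with high probability.

\begin{lemma}\label{lem:transfer}
Let $\mathcal{G}\subset C(\X)$ be bounded by $M$, let $\Delta:\mathcal{G}\to\R$, and let $n\le N\le17n$. Assume that, with probability at least $e^{-K}$,
\begin{equation}\label{eq:rare}
 S_N(v)\le\Delta(v)+K+\sqrt{NK}\,\|v\|_2\qquad\text{for all }v\in\mathcal{G}.
\end{equation}
Let $\phi_v(x,y)$ be measurable functions with $|\phi_v|\le\ell|v|$ and $|\phi_v-\phi_{v'}|\le\ell|v-v'|$ pointwise. For $\eta,t>0$, with probability at least $1-e^{-t}$, every $v\in\mathcal{G}$ satisfies
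\[
 (P-D)\phi_v\le\frac{2\ell}{n}\Delta(v)+\eta\bigl(\|v\|_2^2+\|v\|_D^2\bigr)+C\,\frac{K+t}{n}.
\]
The constant depends only on $M$, $\eta$ and an upper bound for $\ell$.
\end{lemma}
\begin{proof}
Put $\omega=\eta/(4\ell)$, $s=\min\{\omega/102,\,1/(5M),\,1\}$, $\theta=s/(2\ell)$, and
\[
 W=\sup_v\bigl\{n(P-D)\phi_v-2\ell\Delta(v)-\eta n(\|v\|_2^2+\|v\|_D^2)\bigr\}.
\]
By Markov's inequality it suffices to prove $\E e^{\theta W}\le e^{3K}$. The pairs $(v,\Delta(v))$ form a separable subset of $C(\X)\times\R$, so by monotone convergence we may assume that $\mathcal{G}$ is finite.

Discard half of the term $\|v\|_D^2$. Write $P\phi_v$ and half of the term $\|v\|_2^2$ as expectations over an independent copy of the sample, and apply Jensen's inequality. The quadratic terms are now invariant under the exchange of a point with its copy, so we may insert independent signs. Splitting the result into two identically distributed halves gives
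\[
 \E e^{\theta W}\le\E\exp\Bigl(2\theta\max_v\Bigl\{\sum_{i\le n}\epsilon_i\phi_v(x_i,y_i)-\ell\Delta(v)-\frac\eta4\sum_{i\le n}\bigl(v(x_i)^2+\|v\|_2^2\bigr)\Bigr\}\Bigr).
\]
By Lemma \ref{lem:contraction}, applied to each sign in turn, this is at most
\[
 \E\exp\Bigl(s\max_v\Bigl\{S_n(v)-\Delta(v)-\omega\sum_{i\le n}\bigl(v(x_i)^2+\|v\|_2^2\bigr)\Bigr\}\Bigr).
\]
We have $\omega\ge2s$ and $\omega n\ge6sN$. Jensen's inequality in the variables with $n<i\le N$ therefore bounds the last expression by
\[
 \E\exp\max_v\Bigl\{a_v+sS_N(v)-2s^2\sum_{i\le N}\bigl(v(x_i)^2+\|v\|_2^2\bigr)\Bigr\},
 \qquad a_v=-s\Delta(v)-2s^2N\|v\|_2^2 .
\]
This is $\E e^H$ in Lemma \ref{lem:tau}, for $h_v(x,\epsilon)=s\epsilon v(x)$. On the event \eqref{eq:rare}, the corresponding $F$ is at most $sK+K/8\le2K$. Hence $\E e^{-F}\ge e^{-3K}$, and $\E e^H\le e^{3K}$.
\end{proof}

\begin{proposition}\label{prop:risk}
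Let $\B=\B(\CC,c)$, where $c:\CC\to[b,B]$ is $(N,K,\mu)$-balanced, $n\le N\le17n$ and $K\ge\log(en)$. Let $L$ be admissible. There is $\tau_0$, depending only on $b,B,\ell_0,\kappa$, such that for each $\tau_1\ge\tau_0$ there are constants $C_0,C$, depending only on these numbers, with the following property. If $\mu\ge C_0K$ and $\tau_0\mu/n\le\lambda\le\tau_1\mu/n$, then:
\begin{enumerate}
\item If $|y|\le1$ and $\|f_P-g\|_2^2\le K/n$ for some $g\in\CC$, then
\[
 \E\bigl[\|f_{D,\lambda}-f_P\|_2^2+\|f_{D,\lambda}-f_P\|_D^2\bigr]\le CK/n .
\]
\item For each $g\in\CC$ and $t>0$, with probability at least $1-e^{-t}$, every minimizer $\hat f$ of $\mathcal{R}_{L,D}(f)+\lambda\|f\|$ over $\{f\in\B:\|f\|_\infty\le1\}$ satisfies
\[
 \mathcal{R}_{L,P}(\hat f)\le\mathcal{R}_{L,P}(g)+C(K+t)/n .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Take $C_0\ge1$, and put $\mu'=\mu+K/b$ and $K'=(1+B/b)K$. On the event of Definition \ref{def:balanced}, \eqref{eq:basic} gives $\zeta(f)\le\mu'\|f\|$ for all $f\in\B$, and $\zeta(g)\ge\mu'\|g\|-K'$. Thus \eqref{eq:rare} holds on all of $\B$, with $K'$ in place of $K$ and
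\[
 \Delta(v)=\mu'd(v),\qquad d(v)=\|g+v\|-\|g\| .
\]
Let $\ell=n\lambda/(2\mu')$, so that $2\ell\Delta(v)/n=\lambda d(v)$. We have $\tau_0/(2+2/b)\le\ell\le\tau_1/2$. Choose $\tau_0$ so large that $\ell/2$ exceeds both $\ell_0+2\kappa$ and $2+4B/b$.

We prove (2) first. For $\|g+v\|_\infty\le1$, put
\[
 \phi_v=L(x,y,g(x)+v(x))-L(x,y,g(x))+\tfrac\kappa2v(x)^2 .
\]
At $v=\hat f-g$, minimality and strong convexity give $D\phi_v\le-\lambda d(v)-\frac\kappa2\|v\|_D^2$. Also,
\[
 P\phi_v=\mathcal{R}_{L,P}(\hat f)-\mathcal{R}_{L,P}(g)+\tfrac\kappa2\|v\|_2^2 .
\]
Lemma \ref{lem:transfer} with $\eta=\kappa/2$ proves (2).

For (1), let $\tilde f=f_{D,\lambda}$ if $\|f_{D,\lambda}\|\le2B$. Otherwise let $\tilde f$ be the point of norm $2B$ on the segment from $g$ to $f_{D,\lambda}$. For $\|g+v\|\le2B$, put $\phi_v=(y-g-v)^2-(y-g)^2$. At $v=\tilde f-g$, strong convexity of the objective along the segment gives
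\[
 D\phi_v+\lambda d(v)+\|v\|_D^2\le0 .
\]
Moreover, $P\phi_v=\|v\|_2^2-2\ip{f_P-g}{v}\ge\frac12\|v\|_2^2-2K/n$. Apply Lemma \ref{lem:transfer} with $\eta=1/4$, once with $\ell$ and once with $\ell/2$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:tail}
 \tfrac14\bigl(\|v\|_2^2+\|v\|_D^2\bigr)+\tfrac\lambda2\,d(v)_+\le C(K+t)/n .
\end{equation}
Integration in $t$ proves (1) for $\tilde f$.

If $\tilde f\ne f_{D,\lambda}$, then $d(v)\ge B$. For large $C_0$ this contradicts \eqref{eq:tail} with $t=3K$, so it has probability at most $2n^{-3}$. Comparison with the zero function shows that always $\|f_{D,\lambda}\|_\infty\le1/(b\lambda)\le Cn$. This event therefore contributes at most $C/n$.
\end{proof}

\section{Main Results}

\subsection{One space for all sample sizes}
In this subsection, $\CC$ is a compact class with $H_\infty(\CC,\delta)\le A\delta^{-p}$, where $0<p<2$. For $k\ge1$ put
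\[
 K_k=2^{pk},\qquad N_k=\lceil2^{(2+p)k}\rceil,\qquad e_k=2^{-k}\sqrt{K_k}.
\]
Then $e_k$ decreases geometrically, and $K_k\le\sqrt{N_k}\,e_k\le2K_k$. Choose nested sets $T_1\subset T_2\subset\dots\subset\CC$ such that $T_k$ is a $2^{-k}$-net in the supremum norm and $\log|T_k|\le CK_k$. For $h\in\CC$, let $h_k$ be a nearest point of $T_k$.

The weights of Lemma \ref{lem:prune} depend on $N$. We first replace them by seminorms whose subgradients can be controlled at the other scales.

\begin{lemma}\label{lem:scales}
For each $k\ge1$ there is a symmetric weakly compact set $Z_k\subset L^2(\PX)$ such that the seminorm $q_k(f)=\max_{z\in Z_k}\ip{z}{f}$ has the following properties.
\begin{enumerate}
\item Every $z\in Z_k$ satisfies $\|z\|_2\le C\sqrt{K_k}$.
\item For $g\in\CC$ and $1\le j\le k$ there is $z\in Z_k$ with
\[
 \|z\|_2\le C(k-j+1)\sqrt{K_j},\qquad \ip{z}{g}\ge q_k(g)-C(k-j+1)e_j .
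\]
\item For each $g\in\CC$, with probability at least $e^{-CK_k}$, the functional $\xi=S_{N_k}/\sqrt{N_k}$ satisfies
\[
 |\xi(h)|\le q_k(h)+Ce_k\quad\text{for all }h\in\CC,\qquad \xi(g)\ge q_k(g)-Ce_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:prune} to $T_k$ with $N=N_k$, giving weight $2^{-i}/|T_i|$ to each point that first appears in $T_i$. For $h\in T_i$ and $i\le k$ we have
\[
 \iota(h)\le C(K_i+k)\le CK_k .
\]
Define
\[
 Z_k=\bigl\{z:\ \|z\|_2\le C_1\sqrt{K_k},\quad |\ip{z}{h}|\le m(h)/\sqrt{N_k}+C_1e_k\ \text{ for all }h\in T_k\bigr\},
\]
with $C_1$ so large that $z_h/\sqrt{N_k}\in Z_k$ for every $h\in T_k$. This gives (1). Together with Lemma \ref{lem:prune}(2), it also gives
\begin{equation}\label{eq:qm}
 \bigl|q_k(h)-m(h)/\sqrt{N_k}\bigr|\le Ce_k,\qquad
 \ip{z_h}{h}/\sqrt{N_k}\ge q_k(h)-Ce_k\qquad(h\in T_k).
\end{equation}
By (1),
\begin{equation}\label{eq:qlip}
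 |q_k(h)-q_k(h_k)|\le Ce_k\qquad(h\in\CC).
\end{equation}

To prove (2), write $a=k-j+1$, and let $w_i=z_{g_i}/\sqrt{N_k}\in Z_k$ for $j\le i\le k$. Since $k\le aj\le CaK_i$, we have $\|w_i\|_2\le Ca\sqrt{K_i}$. For $j<i\le k$, \eqref{eq:qm} yields
\[
 q_k(g_i)-q_k(g_{i-1})\le\ip{w_i}{g_i-g_{i-1}}+Ce_k\le Cae_i .
\]
Summing over $i$ and using \eqref{eq:qlip}, we get $q_k(g)\le q_k(g_j)+Cae_j$. Finally,
\[
 \ip{w_j}{g}\ge\ip{w_j}{g_j}-Cae_j\ge q_k(g_j)-Cae_j .
\]
Thus $z=w_j$ satisfies (2).

For (3), the event $E_{g_k}$ has probability at least $e^{-C_2K_k}$. For $i>k$ there are at most $e^{CK_i}$ functions of the form $h_i-h_{i-1}$, and each is bounded by $3\cdot2^{-i}$. By Hoeffding's inequality, the probability that $|\xi(h_i-h_{i-1})|>3\sqrt{2u}\,e_i$ for some $i>k$ and some $h\in\CC$ is at most
\[
 \sum_{i>k}2e^{-(u-C)K_i}\le\tfrac12e^{-C_2K_k},
\]
provided that $u$ is a large constant. Hence, on a subset of $E_{g_k}$ of probability at least $\frac12e^{-C_2K_k}$,
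\[
 \sup_{h\in\CC}|\xi(h-h_k)|\le C\sum_{i>k}e_i\le Ce_k .
\]
Combine this with the definition of $E_{g_k}$, \eqref{eq:qm} and \eqref{eq:qlip}.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $0<p<2$, and let $\CC$ be a nondegenerate class with $H_\infty(\CC,\delta)\le A\delta^{-p}$. There is an integral RKBS $\B\supset\CC$, depending only on $\CC$, $p$ and $\PX$, for which the following holds with
\[
 \lambda_n=\Lambda\,n^{-(4+p)/(8+4p)} .
\]
\begin{enumerate}
\item For every sufficiently large $\Lambda$ there is $C$ such that, for all $n$,
\[
 \Eout_n+\Ein_n\le Cn^{-2/(2+p)} .
\]
\item For every admissible loss $L$ and every sufficiently large $\Lambda$, depending on $L$, there is $C$ with the following property. For all $n$, all $t>0$ and all $P$ with marginal $\PX$, with probability at least $1-e^{-t}$, every minimizer $\hat f$ of $\mathcal{R}_{L,D}(f)+\lambda_n\|f\|_\B$ over $\{f\in\B:\|f\|_\infty\le1\}$ satisfies
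\[
 \mathcal{R}_{L,P}(\hat f)\le\inf_{g\in\CC}\mathcal{R}_{L,P}(g)+C\bigl(n^{-2/(2+p)}+t/n\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Passing to the closure, we may assume that $\CC$ is compact. Let $Z_0$ be the unit ball of $L^2(\PX)$, $q_0=\|\cdot\|_2$ and $K_0=1$. Define
\[
 \alpha_k=K_k^{-1/4},\qquad c(h)=\sum_{k\ge0}\alpha_kq_k(h)\qquad(h\in\CC).
\]
Lemma \ref{lem:scales}(2) with $j=1$ gives $q_k\le Ck$ on $\CC$ for $k\ge1$. The series thus converges uniformly, and $c$ is continuous and bounded. Since $c\ge q_0$ and $\CC$ is nondegenerate, $c$ is bounded away from zero. Let $\B=\B(\CC,c)$.

We claim that this single weight is $(N_j,CK_j,\mu_j)$-balanced for every $j\ge1$, where $\mu_j=\sqrt{N_j}/\alpha_j$. Fix $g\in\CC$. For $k<j$, choose $z^{(k)}\in Z_k$ with $\ip{z^{(k)}}{g}=q_k(g)$. For $k>j$, take $z^{(k)}\in Z_k$ from Lemma \ref{lem:scales}(2). Put
\[
 z=\alpha_j^{-1}\sum_{k\ne j}\alpha_kz^{(k)} .
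\]
The sequence $\alpha_k\sqrt{K_k}$ increases geometrically, while $\alpha_k$ decreases geometrically. Therefore
\[
 \|z\|_2\le\frac{C}{\alpha_j}\Bigl(\sum_{k<j}\alpha_k\sqrt{K_k}+\sqrt{K_j}\sum_{k>j}\alpha_k(k-j+1)\Bigr)\le C\sqrt{K_j}.
\]
In the same way,
\[
 |\ip{z}{h}|\le c(h)/\alpha_j-q_j(h)\quad(h\in\CC),\qquad
 \ip{z}{g}\ge c(g)/\alpha_j-q_j(g)-Ce_j .
\]
Add the inequalities of Lemma \ref{lem:scales}(3) at scale $j$ and multiply by $\sqrt{N_j}$. Since $\sqrt{N_j}\,e_j\le2K_j$, the functional $S_{N_j}+\ip{\sqrt{N_j}\,z}{\cdot}$ satisfies Definition \ref{def:balanced}. This proves the claim.

Given $n$, let $j\ge1$ be the least index with $N_j\ge n$. Then $N_j\le17n$, and
\[
 K_j/n\asymp n^{-2/(2+p)},\qquad \mu_j/n\asymp n^{-(4+p)/(8+4p)},\qquad \mu_j/K_j\to\infty .
\]
Proposition \ref{prop:risk} now proves both statements for large $n$. In (2), we take $g$ to minimize $\mathcal{R}_{L,P}$ on $\CC$. The remaining finitely many $n$ are covered by increasing $C$, because $\|f_{D,\lambda_n}\|_\infty\le C/\lambda_n$ and $L$ is bounded.
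\end{proof}

\subsection{The exact exponent under an $L^2$ entropy bound}
The next theorem shows that the supremum norm cannot be replaced by the $L^2$ norm in Theorem \ref{thm:main}. Its last part shows that the loss comes from keeping the space fixed.

\begin{theorem}\label{thm:limit}
Let $p>0$.
\begin{enumerate}
\item For every $\PX$ and every class with $H_2(\CC,\delta)=O(\delta^{-p})$, there are an integral RKBS and a deterministic sequence $(\lambda_n)$ with
\[
 \Eout_n+\Ein_n\le C\bigl(\log(en)/n\bigr)^{2/(4+p)} .
\]
\item For uniform $\PX$ on $[0,1]$, there is a nondegenerate class with $H_2(\CC,\delta)=O(\delta^{-p})$ and the following property. Let $\B$ be any RKBS of Borel functions, and let $\lambda_n>0$ be any deterministic sequence for which the estimators $f_{D,\lambda_n}$ exist. If $\Ein_n\to0$ and $\Eout_n=O(n^{-\alpha})$, then $\alpha\le2/(4+p)$.
\item For every $\PX$ and every nondegenerate class with $H_2(\CC,\delta)=O(\delta^{-p})$, there are integral RKBSs $\B_n$ and numbers $\lambda_n$, independent of the sample, such that using $\B_n$ at sample size $n$ gives $\Eout_n+\Ein_n=O(n^{-2/(2+p)})$.
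\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
List $2^{-k}$-nets of $\CC$ in $L^2$, one after another, as $h_1,h_2,\dots$. Every $f\in\CC$ is within $\delta$ of some $h_j$ with $\log(ej)\le C\delta^{-p}$. Let $\B=\mathcal{F}_\sigma(\X,\Omega)$, where
\[
 \Omega=\{0\}\cup\{1/j:j\ge1\},\qquad \sigma(\cdot,1/j)=h_j/\sqrt{\log(ej)},\qquad \sigma(\cdot,0)=0 .
\]
Conditionally on the inputs, Hoeffding's inequality gives
\[
 \PP\Bigl(\sup_{\|f\|\le1}|\ip{y-f_P}{f}_D|>u/\sqrt n\Bigr)\le2\sum_j(ej)^{-u^2/2}.
\]
The same bound holds with signs in place of $y-f_P$. In particular, $\E_\epsilon\sup_{\|f\|\le1}|S_n(f)|\le C\sqrt n$.

Take $\lambda=\Lambda\sqrt{\log(en)/n}$ with $\Lambda$ large, and $\delta^2=(\log(en)/n)^{2/(4+p)}$. Choose $g$ with $\|g-f_P\|_2\le\delta$ and $\|g\|\le C\delta^{-p/2}$ among the $h_j$. Outside an event of probability $Cn^{-2}$, the supremum above is at most $\lambda/4$, and $\|g-f_P\|_D^2\le C\delta^2$ by Bernstein's inequality. Comparison with $g$ then gives
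\[
 \|f_{D,\lambda}-f_P\|_D^2+\tfrac\lambda2\|f_{D,\lambda}\|\le\|g-f_P\|_D^2+\tfrac32\lambda\|g\|\le C\delta^2 .
\]
Thus $\|f_{D,\lambda}\|\le C\delta^{-p/2}$. Apply Lemma \ref{lem:SST} to this ball with $t=2\log(en)$. Since $\delta^{-p}/n\le\delta^4$, we get $\|f_{D,\lambda}-f_P\|_2^2\le C\delta^2$. The exceptional events contribute $O(1/n)$, because $\|f_{D,\lambda}\|_\infty\le1/\lambda$.
\end{proof}

\begin{proof}[Proof of (2)]
The class has two parts. Cosines will force $\lambda_n$ to be large, and narrow bumps will force it to be small. Put $a_j=(\log(ej))^{-1/p}$ and
\[
 \mathcal{W}=\{0\}\cup\{a_j\cos(\pi j\,\cdot):j\ge1\}.
\]
For an interval $I$, let $\psi_I$ be the tent function of height one supported on $I$. For each power of two $m\ge4$, divide $[0,1]$ into $M=\lceil m(m\log m)^{2/p}\rceil$ equal intervals. Let $\mathcal{S}_m$ consist of the signed sums of at most $m$ distinct tents on these intervals. Define
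\[
 \mathcal{V}=\mathcal{W}\cup\bigcup_m\mathcal{S}_m,\qquad \CC=\tfrac12+\tfrac14\mathcal{V}.
\]
At most $\exp(\delta^{-p})$ elements of $\mathcal{W}$ have supremum norm greater than $\delta$. Also, $\log|\mathcal{S}_m|\le Cm\log m$, and the elements of $\mathcal{S}_m$ have $L^2$ norm at most $(m\log m)^{-1/p}$. Hence $H_2(\CC,\delta)=O(\delta^{-p})$. The class is clearly nondegenerate.

Assume that $\Ein_n\to0$ and $\Eout_n\le r_n:=Cn^{-\alpha}$, with $\alpha>0$. Write $\hat f=f_{D,\lambda_n}$. Perturbing $\hat f$ in a direction $u\in\B$, and rescaling $\hat f$, we obtain
\begin{equation}\label{eq:KKT}
 2\ip{y-\hat f}{u}_D\le\lambda_n\|u\|,\qquad 2\ip{y-\hat f}{\hat f}_D=\lambda_n\|\hat f\| .
\end{equation}

\emph{Step 1: approximants of controlled norm.} Define the nondecreasing sequence
\[
 \rho_n=\sup_{f\in\CC}\ \inf\{\|u\|:u\in\B,\ \|u-f\|_2^2\le3r_n\}.
\]
We claim that
\begin{equation}\label{eq:rho}
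 \lambda_n\rho_n\le1,\qquad \lambda_n\rho_n\to0,\qquad \rho_{2n}\le\rho_n+9r_n/\lambda_{2n}.
\end{equation}
Use the noiseless labels $y=f(x)$. With probability at least $2/3$, $\hat f$ is admitted in the infimum. Comparison with zero gives $\lambda_n\|\hat f\|\le1$, and hence the first assertion. By \eqref{eq:KKT},
\[
 \lambda_n\|\hat f\|\le2\ip{f-\hat f}{f}_D\le2\|f-\hat f\|_D .
\]
This is at most $2(3\Ein_n)^{1/2}$ with probability at least $2/3$, which gives the second. For the third, fix $u$ with $\|u-f\|_2^2\le3r_n$. At sample size $2n$ we have $\lambda_{2n}\|\hat f\|\le\lambda_{2n}\|u\|+\|u-f\|_D^2$, and the last term is at most $9r_n$ with probability at least $2/3$.

Subtracting approximants of $\frac12+\frac14g$ and of $\frac12$, we find for each $g\in\mathcal{V}$ and each $\rho>\rho_n$ a function $u_g\in\B$ with
\begin{equation}\label{eq:approx}
 \|u_g-g\|_2^2\le192\,r_n,\qquad \|u_g\|\le8\rho .
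\end{equation}

\emph{Step 2: a test inequality.} Use the labels $y_i=\frac12+\frac14\epsilon_i$ at sample size $N$. Let $u$ be a random element of a fixed finite-dimensional subspace of $\B$, which may depend on the sample. By \eqref{eq:KKT} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:test}
 \E\ip{\epsilon}{u}_D\le2\lambda_N\E\|u\|+4\bigl(\Ein_N\,\E\|u\|_D^2\bigr)^{1/2}.
\end{equation}

\emph{Step 3: the cosines.} Let $\varphi_j=\sqrt2\cos(\pi j\,\cdot)$. Choose $n(N)=O((\log N)^{2/(p\alpha)})$ with $384\,r_{n(N)}\le a_N^2/4$. By \eqref{eq:rho} and \eqref{eq:approx}, for $j\le N$ there are $u_j\in\B$ with
\[
 \|u_j-\varphi_j\|_2\le\tfrac12,\qquad \|u_j\|\le C/(a_N\lambda_{n(N)}).
\]
Take $u=\sum_{j\le N}\ip{\epsilon}{\varphi_j}_D\,u_j$. Then
\[
 \E\ip{\epsilon}{u}_D=\frac1N\sum_j\ip{\varphi_j}{u_j}\ge\frac12,\qquad \E\|u\|\le\sqrt N\max_j\|u_j\| .
\]
With $k(x,x')=\sum_j\varphi_j(x)u_j(x')$, orthonormality and $|\varphi_j|\le\sqrt2$ give
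\[
 \E\|u\|_D^2=\frac{(N-1)\E k(x_1,x_2)^2+\E k(x_1,x_1)^2}{N^2}\le\frac3N\sum_j\|u_j\|_2^2\le7 .
\]
Thus \eqref{eq:test} implies, for large $N$,
\[
 1/\lambda_N\le C\sqrt N\,(\log N)^{1/p}/\lambda_{n(N)} .
\]
Since $n(N)$ is polylogarithmic in $N$, induction first gives $1/\lambda_N=O(N)$. Inserting this on the right, we conclude that
\begin{equation}\label{eq:large}
 1/\lambda_N\le N^{1/2+o(1)} .
\end{equation}

\emph{Step 4: the bumps.} Take a sample of size $m$, a large power of two. Let $I_i$ be the interval of the partition that contains $x_i$. Let
\[
 g=\sum\epsilon_i\psi_{I_i}\in\mathcal{S}_m,
\]
where the sum is over the points that are alone in their interval. Their expected proportion is at least $1-m/M$, which tends to one. Fix an integer $J>p/2$. The probability that some interval contains more than $J$ points is at most $m(m/M)^J=o(1)$. On that event put $u=0$. Otherwise put $u=u_g$ from \eqref{eq:approx}, where $n$ is the least power of two with $192\,r_nJM/m\le1/16$. Note that $n=m^{2/(p\alpha)+o(1)}$.

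Given all the intervals and signs, $u$ is fixed and $x_i$ is uniform on $I_i$. Outside the exceptional event, the conditional expectation of $\|u-g\|_D^2$ is therefore at most
\[
 (JM/m)\|u-g\|_2^2\le1/16 .
\]
A tent has mean $1/2$ on its interval. Hence $\E\ip{\epsilon}{u}_D\ge\frac14-o(1)$ and $\E\|u\|_D^2\le2$. Applying \eqref{eq:test} and letting $\rho\downarrow\rho_n$, we get, for large $m$,
\begin{equation}\label{eq:bump}
 \lambda_m\rho_n\ge1/100 .
\end{equation}

\emph{Step 5: iteration.} Fix $0<\alpha'<\alpha$ and put $q=p\alpha'/2$. By \eqref{eq:rho} and \eqref{eq:bump}, for large $m$ we have $n>m$ and
\[
 \sum_{m<m'\le n}\frac{9r_{m'/2}}{\lambda_{m'}}\ge\rho_n-\rho_m\ge\frac1{200\lambda_m},
\]
where $m'$ runs over powers of two. Since $\sum_{m'>m}(m')^{\alpha'-\alpha}\to0$, some $m'$ in this range satisfies
\[
 1/\lambda_{m'}\ge(m')^{\alpha'}/\lambda_m .
\]
For large $m$, the bound on $n$ also gives $\log m\ge q\log m'$. Iterating produces $m_0<m_1<\cdots$ with
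\[
 \log(1/\lambda_{m_i})\ge\log(1/\lambda_{m_0})+\alpha'(1+q+\dots+q^{i-1})\log m_i .
\]
By \eqref{eq:large}, we must have $q<1$ and $\alpha'/(1-q)\le1/2$. This means $\alpha'\le2/(4+p)$. Let $\alpha'\uparrow\alpha$.
\end{proof}

\begin{proof}[Proof of (3)]
Let $T\subset\CC$ be a smallest $n^{-1/(2+p)}$-net in $L^2$. Take $K=Cn^{p/(2+p)}$, with $C\ge1$ so large that $K\ge\log(4n|T|)$. We may assume that $n$ is large, so that $K\le n$. Apply Lemma \ref{lem:prune} with uniform $\pi$ and $N=n$, and put
\[
 \mu=\sqrt{nK},\qquad c(h)=\|h\|_2+m(h)/\mu .
\]
Lemma \ref{lem:prune}(2) gives $m\le5\mu$, so $\inf_{h\in\CC}\|h\|_2\le c\le6$. The event $E_g$ and the vector $z=\mu g/\|g\|_2$ show that $c$ is $(n,K,\mu)$-balanced on $T$. Since $\mu/K\to\infty$, Proposition \ref{prop:risk}(1) applies to $\B_n=\B(T,c)$.
\end{proof}

Nondegeneracy cannot be dropped from Theorem \ref{thm:main} either, since $2/(2+p)>1/2$ there.

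\begin{proposition}\label{prop:zero}
Let $p>0$ and let $\PX$ be uniform on $[0,1]$. There is a class containing zero, with $H_\infty(\CC,\delta)=O(\delta^{-p})$, such that for any $\B$ and $(\lambda_n)$ as in Theorem \ref{thm:limit}(2), the conditions $\Ein_n\to0$ and $\Eout_n=O(n^{-\alpha})$ imply $\alpha\le1/2$.
\end{proposition}
\begin{proof}
Let $\CC$ consist of $\mathcal{W}$ and all functions $a_M\psi_I$, where $M\ge1$ and $I$ belongs to the partition into $M$ equal intervals. At most $2\exp(2\delta^{-p})$ of these functions have supremum norm greater than $\delta$. Steps 1--3 above apply with centre $0$ in place of $\frac12$, so \eqref{eq:test} and \eqref{eq:large} hold.

Suppose that $\alpha>1/2$. Choose $n=M^{1/\alpha+o(1)}$ with $3r_n\le a_M^2/(16M)$. For the noiseless target $g=a_M\psi_I$, comparison with zero gives $\lambda_n\|\hat f\|\le\|g\|_D^2$. By Markov's inequality and \eqref{eq:large}, there are therefore $u_I\in\B$ with
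\[
 \|u_I-\psi_I\|_2^2\le\frac1{16M},\qquad \|u_I\|\le\frac{3}{M\lambda_n}\le M^{1/(2\alpha)-1+o(1)}\longrightarrow0 .
\]
Fix $N$ with $4(3\Ein_N)^{1/2}<1/4$, and take $u=\sum_{i\le N}\epsilon_iu_{I_i}$, where $x_i\in I_i$. Then $\E\ip{\epsilon}{u}_D\ge1/4$ and $\E\|u\|_D^2\le\frac{25}{16}(1+N/M)$. Letting $M\to\infty$ contradicts \eqref{eq:test}.
\end{proof}

\section{Application}

\subsection{Renorming of infinite sums}
The weight in Theorem \ref{thm:main} is bounded above and below. The construction can therefore be carried out inside a given space.

\begin{proposition}\label{prop:renorm}
Let $U$ be a class with $H_\infty(U,\delta)=O(\delta^{-p})$, where $0<p<2$. Let $\B_0$ be the RKBS whose unit ball is the closed absolutely convex hull of $U$ in $C(\X)$. Let $b>0$ be such that $U_b=\{h\in U:\|h\|_2\ge b\}$ is nonempty. Then $\B_0$ has an equivalent norm for which both conclusions of Theorem \ref{thm:main} hold for the class $U_b$.
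\end{proposition}
\begin{proof}
Fix $h_0\in U_b$, and let $\CC$ be the closure of
\[
 U_b\cup\bigl\{\tfrac12h_0+\tfrac b4h:h\in U\bigr\}.
\]
Its elements have $L^2$ norm at least $b/4$, and its entropy is $O(\delta^{-p})$. Let $\B=\B(\CC,c)$ be the space of Theorem \ref{thm:main}. Since $\CC$ lies in the unit ball of $\B_0$, we have $\|f\|_{\B_0}\le\|f\|_\B/\min c$. Conversely, the identity
\[
 h=\tfrac4b\bigl(\tfrac12h_0+\tfrac b4h\bigr)-\tfrac2bh_0
\]
gives $\|h\|_\B\le(6/b)\max c$ on $U$. Balls of $\B$ are absolutely convex and closed in $C(\X)$, so this bound extends to the unit ball of $\B_0$.
\end{proof}

If $U$ is the union of the unit balls of RKBSs $\B_i$, then the unit ball of $\B_0$ is the closure in $C(\X)$ of the unit ball of $\sum_i\B_i$. In particular, $\B_0$ is the sum itself whenever the latter ball is closed.

For example, fix $r\in\mathbb{N}$ and $s>r/2$. For each $r\times d$ matrix $W$ with entries in $[-1,1]$, let
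\[
 \B_W=\{x\mapsto\varphi(Wx):\varphi\in H^s(\R^r)\},
\]
with the quotient norm, scaled by a common constant so that it dominates $\|\cdot\|_\infty$. On a bounded cube, the Sobolev ball has entropy $O(\delta^{-r/s})$ in the supremum norm \cite{BS}. It is also uniformly H\"older continuous, so the choice of $W$ adds only $O(\log(e/\delta))$. Hence one norm on the closed sum of this continuum of kernel spaces learns $U_b$ at the rate $n^{-2s/(2s+r)}$ of a single summand. No incoherence condition is needed.

\subsection{One-layer neural networks}

\begin{corollary}
Let $\sigma\in C(\X\times\Omega)$ satisfy $|\sigma|\le1$ and be Lipschitz in $w$, uniformly in $x$. Fix $\PX$, a width $m$, and $b,\gamma>0$. Then $\mathcal{F}_\sigma(\X,\Omega)$ has an equivalent norm, and there is a deterministic sequence $(\lambda_n)$, such that
\[
 \Eout_n+\Ein_n=O(n^{-1+\gamma})
\]
for the class of networks $f=\sum_{j\le m}a_j\sigma(\cdot,w_j)$ with $\sum_j|a_j|\le1$ and $\|f\|_2\ge b$, assumed nonempty.
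\end{corollary}
\begin{proof}
Let $U$ be the set of these networks without the condition on $\|f\|_2$. Discretizing the parameters gives $H_\infty(U,\delta)=O(\log(e/\delta))$. The closed absolutely convex hull of $U$ is the unit ball of $\mathcal{F}_\sigma(\X,\Omega)$. Apply Proposition \ref{prop:renorm} with $p$ small.
\end{proof}

\subsection{Compositional classes}
Let $\X=[0,1]^d$. Fix a depth $q$, the widths of the layers, $r\in\mathbb{N}$, and $s\ge1$ with $s>r/2$. Let $\CC$ consist of the real-valued functions $g_q\circ\dots\circ g_1$ in which each coordinate of each $g_i$ has the form $u\mapsto\varphi(Wu)$. Here $W$ has $r$ rows and entries in $[-1,1]$, and $\varphi$ lies in the unit ball of the H\"older space $C^s(\R^r)$. Classes of this kind are standard models for the advantage of depth \cite{SH}.

\begin{corollary}
For every $\PX$ there is one integral RKBS in which, after the change of labels $y\mapsto(y+2)/3$, regularized least squares learns $\CC$ with
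\[
 \Eout_n+\Ein_n=O(n^{-2s/(2s+r)}).
\]
\end{corollary}
\begin{proof}
Each $\varphi$ is evaluated only on a fixed cube, where the H\"older ball has entropy $O(\delta^{-r/s})$ \cite{KT}. The layers are uniformly Lipschitz. Nets for the finitely many functions $\varphi$ and matrices $W$ therefore give $H_\infty(\CC,\delta)=O(\delta^{-r/s})$. Apply Theorem \ref{thm:main} to $(\CC+2)/3$.
\end{proof}

\section{Conclusion and Future Work}
For a known input distribution, every nondegenerate class with supremum-norm entropy exponent $p<2$ is learned at its entropy rate by regularization in one integral RKBS. For such classes, the loss that comes from passing to a convex hull or to an infinite sum can be removed by an equivalent norm. Under an $L^2$ entropy bound alone, a fixed space with deterministic tuning and consistency at the sample points can guarantee the exponent $2/(4+p)$ and no larger one.

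The lower bounds do not cover data-dependent tuning or interpolating estimators. It also remains to find classes of networks for which balanced weights can be computed efficiently.

\end{document}
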